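\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ltwo}[1]{\lVert#1\rVert_{L_2}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A Short Analysis of Gradient-based Optimization\\ of Utility-based Shortfall Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the minimization of utility-based shortfall risk (UBSR) for possibly
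unbounded random variables. We give short, self-contained proofs of the UBSR
gradient theorem of Gupte, Prashanth and Bhat, and of the $\mathcal O(1/n)$ rate
that they derive from it for a stochastic gradient algorithm. The gradient formula
follows from a change of sign, the error of the gradient estimator from one
identity, and the rate from one induction. The resulting bound is dimension-free,
and it holds for all step sizes $c/k^a$ with $1/2<a\le1$ and $c$ large enough.
Counterexamples show that the printed gradient theorem lacks two hypotheses and
that the printed rate lacks a constant factor in one term, so we prove the
corrected statements. We also treat convex and non-convex objectives.
\end{abstract}

\section{Introduction}

A decision maker who cares about large losses needs a criterion other than the
mean. Utility-based shortfall risk (UBSR), due to F\"ollmer and Schied \cite{FS},
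is the least amount of cash that brings the expected loss of a position below a
threshold. Since it is defined implicitly, its gradient is a ratio of expectations
that involve the risk itself, and the natural estimator of this gradient is biased.

Gupte, Prashanth and Bhat \cite{GPB} analyze UBSR minimization for a vector
parameter and unbounded positions. The result they designate as the main one is
the gradient formula \cite[Theorem 14]{GPB}. Its principal application is an
$\mathcal O(1/n)$ bound on the mean-squared error (MSE) of a stochastic gradient
(SG) algorithm for a strongly convex objective \cite[Theorem 21]{GPB}.

\paragraph{Our contributions.}
We prove both results from the definition of UBSR, using only textbook facts about
integration and convexity.
First, we obtain the gradient formula (Theorem~\ref{thm:grad}) by checking the sign
of the excess expected loss just above and just below the claimed tangent plane.
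This needs no uniqueness of roots, no coordinatewise differentiation and no appeal
to the implicit function theorem.
Second, we bound the error of the gradient estimator (Lemma~\ref{lem:est}) by
centering the samples at the true gradient. This replaces four separate error
estimates, a matrix concentration inequality and three auxiliary lemmas.
Finally, we prove the rate (Theorem~\ref{thm:sc}) by one induction on the
root-mean-square error. In \cite{GPB}, a first-moment recursion is unrolled and then
substituted into an unrolled second-moment recursion.

Neither theorem is true exactly as printed (Appendix~\ref{app}), and we make the
following corrections. The gradient formula needs a nonzero denominator and some
integrability of the derivatives. The proof in \cite{GPB} uses both, and both follow
on the feasible set from the hypotheses of the rate theorem. The rate theorem needs
no new hypothesis, but its initial-error term needs a constant factor.

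\paragraph{Related work.}
Hu and Zhang \cite{HZ} obtained the derivative formula for a scalar parameter.
Hegde et al.\ \cite{HMPJ} gave finite-sample bounds in that case, using two
independent batches. The vector case appears in \cite{GPB0,GPB}. Later work treats
optimized certainty equivalents \cite{OCE}, where the gradient estimator has no
denominator, and expectiles of bounded costs \cite{Patel}. We know of no other proof
of the two theorems in the setting of \cite{GPB}. Our arguments borrow the following
ideas.
\begin{enumerate}
\item Trapping a root between two sign changes underlies Dini's proof of the scalar
implicit function theorem. Differentiating an expectation by uniform integrability is
standard in sensitivity analysis.
\item Centering a ratio estimator at the true ratio is classical in survey sampling
\cite[Chapter 6]{Cochran} and in self-normalized importance sampling, cf.\ \cite{Owen}.
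\item A recursion for the unsquared distance under inexact gradients underlies
\cite[Proposition 3]{SLB}, and \cite{GPB} uses it for the first moment. We take its
$L_2$ norm instead, which makes a second recursion unnecessary.
\item Proposition~\ref{prop:root} and Lemma~\ref{lem:saa} are in \cite{GPB}, and we
include proofs for completeness. The convex and non-convex bounds adapt arguments
of \cite{SLB} and \cite{GLZ}, respectively.
\end{enumerate}

\paragraph{Organization of the paper.}
Sections~\ref{sec:ubsr} and~\ref{sec:est} contain the two facts that we need about
UBSR and its sample estimate. Section~\ref{sec:opt} treats the gradient, its
estimator and the SG algorithm, and Section~\ref{sec:conc} concludes.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm and
$\Ltwo{\mathbf X}=(\E\norm{\mathbf X}^2)^{1/2}$. ``Increasing'' is meant in the weak
sense. An average of $m$ i.i.d.\ copies of a centered random vector $\mathbf X$ has
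$L_2$ norm $\Ltwo{\mathbf X}/\sqrt m$, because the cross terms vanish. By Vitali's
theorem we mean that a uniformly integrable sequence that converges a.s.\ converges
in $L_1$. Result numbers in \cite{GPB} refer to the version dated June 2026.

\section{UBSR for Unbounded Random Variables}\label{sec:ubsr}

Let $B\subseteq\R^d$ be open and let $\Theta\subset B$ be compact and convex. A
parameter $\theta\in B$ yields the random gain $F(\theta,\xi)$. For a loss function
$l:\R\to\R$ and a threshold $\lambda$, put
\[
g(t,\theta)\triangleq\E[l(-F(\theta,\xi)-t)]-\lambda,\qquad
h(\theta)\triangleq\inf\{t\in\R: g(t,\theta)\le0\}.
\]
Thus $h(\theta)$ is the UBSR of $F(\theta,\xi)$. The following assumption is in force
throughout.

\begin{assumption}\label{as:base}
The function $l$ is increasing and $C^1$, and $F(\cdot,\xi)$ is a.s.\ $C^1$ on $B$.
For each $\theta\in B$, the variable $l(-F(\theta,\xi)-t)$ is integrable for all $t$,
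and $g(\cdot,\theta)$ takes both a positive and a non-positive value.
\end{assumption}

\begin{proposition}\label{prop:root}
For $\theta\in B$, the value $h(\theta)$ is finite and $g(h(\theta),\theta)=0$.
Moreover, $g(t,\theta)\le0$ if and only if $t\ge h(\theta)$.
\end{proposition}
\begin{proof}
The function $g(\cdot,\theta)$ is decreasing. It is continuous by dominated
convergence, since on a compact interval the integrand lies between its values at
the endpoints. So $\{t:g(t,\theta)\le0\}$ is a closed half-line, and $g$ vanishes at
its endpoint.
\end{proof}

\section{Estimation of UBSR}\label{sec:est}

The sample average approximation of UBSR is analyzed under two assumptions.

\begin{assumption}\label{as:slope}
$l'\ge b$ for some $b>0$.
\end{assumption}
\begin{assumption}\label{as:varl}
$\Var\big(l(-F(\theta,\xi)-h(\theta))\big)\le\sigma_1^2$ for all $\theta\in\Theta$.
\end{assumption}

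Fix $\theta\in\Theta$, let $\hat Z_1,\dots,\hat Z_{m_1}$ be i.i.d.\ copies of
$F(\theta,\xi)$, and put $\hat g(t)\triangleq\frac1{m_1}\sum_i l(-\hat Z_i-t)-\lambda$.
Since $\hat g'\le-b$, this function has a unique zero $\hat t$, which is the estimate
of $h(\theta)$.

\begin{lemma}\label{lem:saa}
Under Assumptions~\ref{as:base}--\ref{as:varl},
$\Ltwo{\hat t-h(\theta)}\le\sigma_1/(b\sqrt{m_1})$.
\end{lemma}
\begin{proof}
We have $b|\hat t-h(\theta)|\le|\hat g(h(\theta))|$. By Proposition~\ref{prop:root},
$\hat g(h(\theta))$ is an average of $m_1$ centered i.i.d.\ variables, each of
variance at most $\sigma_1^2$.
\end{proof}

\section{UBSR Optimization}\label{sec:opt}

We now minimize $h$ over $\Theta$, and we write $\theta_*$ for a minimizer.

\subsection{UBSR gradient expression}

The next two assumptions are among those that \cite{GPB} introduces for the
derivation of the gradient.

\begin{assumption}\label{as:smooth}
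$l'$ is $S$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:mom}
$\Var(F(\theta,\xi))\le\sigma_0^2$ and $\Ltwo{\nabla F(\theta,\xi)}\le M$ for all
$\theta\in\Theta$.
\end{assumption}

Define
\[
w(t,\theta)\triangleq l'(-F(\theta,\xi)-t),\qquad
\U(\theta)\triangleq(1,\nabla F(\theta,\xi)),\qquad
\W(t,\theta)\triangleq w(t,\theta)\U(\theta).
\]
Then $-\W$ is the gradient of $l(-F(\theta,\xi)-t)$ in $(t,\theta)$. We state the
theorem on $\Theta$ as well as on $B$, because the moment bounds are assumed only on
$\Theta$, which may have empty interior.

\begin{theorem}[Gradient of UBSR]\label{thm:grad}
Let $\C$ be $B$ or $\Theta$. Suppose that Assumption~\ref{as:base} holds, that
$\beta(\theta)\triangleq\E[w(h(\theta),\theta)]$ is nonzero on $\C$, and that one of
the following holds:
\begin{itemize}
\item[(C1)] the family $\W(t,\theta)$ is uniformly integrable, locally in
$(t,\theta)\in\R\times\C$;
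\item[(C2)] Assumptions~\ref{as:smooth} and~\ref{as:mom} hold, with $\C$ in place
of $\Theta$.
\end{itemize}
Then the function
\begin{equation}\label{eq:G}
G(\theta)\triangleq-\frac{\E\big[l'(-F(\theta,\xi)-h(\theta))\nabla F(\theta,\xi)\big]}
{\E\big[l'(-F(\theta,\xi)-h(\theta))\big]}
\end{equation}
is continuous on $\C$, and for each $\theta\in\C$,
\begin{equation}\label{eq:diff}
h(\theta+u)=h(\theta)+\ip{G(\theta)}{u}+o(\norm u)
\qquad\text{as }u\to0\text{ with }\theta+u\in\C.
\end{equation}
In particular, if $\C=B$, then $h$ is continuously differentiable on $B$ and
$\nabla h=G$.
\end{theorem}

\begin{proof}
\emph{Step 1 ($\W$ is continuous in $L_1$).}
Let $(t_n,\theta_n)\to(t,\theta)$ in $\R\times\C$, and let a subscript $n$ denote
evaluation at $(t_n,\theta_n)$. Under (C1), apply Vitali's theorem. Under (C2),
$w\in L_2$, and integrating $\nabla F$ along the segment from $\theta$ to $\theta_n$
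gives $\Ltwo{w_n-w}\le S(|t_n-t|+M\norm{\theta_n-\theta})$ for large $n$. Write
\[
\W_n-\W=(w_n-w)\U_n+w(\U_n-\U).
\]
The first term tends to $0$ in $L_1$ by the Cauchy--Schwarz inequality. So does the
second, by Vitali's theorem: it tends to $0$ a.s., and the integral of its norm over
any event $E$ is at most $2M\Ltwo{w\mathbf 1_E}$.

\emph{Step 2 (a change of sign).}
Fix $\theta\in\C$ and put $p=(h(\theta),\theta)$, $\beta=\beta(\theta)>0$ and
$G=G(\theta)$. Then $g(p)=0$ and $\E\W(p)=\beta\,(1,-G)$. For small $v=(\tau,u)$ with
$\theta+u\in\C$, the fundamental theorem of calculus, Fubini's theorem and Step~1 give
\[
g(p+v)=-\int_0^1\ip{\E\W(p+sv)}{v}\,ds=\beta\big(\ip Gu-\tau\big)+o(\norm v).
\]
Fix $\varepsilon>0$ and take $\tau_\pm=\ip Gu\pm\varepsilon\norm u$. The right side
becomes $\mp\beta\varepsilon\norm u+o(\norm u)$. For small $u\ne0$ it is negative at
$\tau_+$ and positive at $\tau_-$, so Proposition~\ref{prop:root} gives
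$\tau_-<h(\theta+u)-h(\theta)\le\tau_+$. This proves \eqref{eq:diff}. Hence $h$ is
continuous on $\C$, and by Step~1 so is $G$.
\end{proof}

\begin{remark}
The condition $\beta\ne0$ says only that \eqref{eq:G} does not divide by zero, and it
follows from Assumption~\ref{as:slope}. Condition (C1) holds whenever $\norm{\W}$ is
locally dominated by an integrable variable, and it allows losses such as
$l(x)=e^x$. The proof of \cite[Lemma 13]{GPB} infers domination from the continuity
of each sample path. Example~\ref{ex:grad} shows that this inference fails, and that
the theorem is false if both (C1) and (C2) are omitted.
\end{remark}

\subsection{UBSR gradient estimation}

Fix $\theta\in\Theta$ and form $\hat t$ from $m_1$ samples as in
Section~\ref{sec:est}. Independently, draw $m_2$ i.i.d.\ copies $(Z_j,\V_j)$ of
$(Z,\V)\triangleq(F(\theta,\xi),\nabla F(\theta,\xi))$. The estimator of \cite{GPB} is
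\begin{equation}\label{eq:J}
J\triangleq-\frac{\sum_{j}\hat w_j\V_j}{\sum_{j}\hat w_j},
\qquad \hat w_j\triangleq l'(-Z_j-\hat t).
\end{equation}

\begin{assumption}\label{as:T}
For all $\theta\in\Theta$, the vector
$\mathbf Y=w(h(\theta),\theta)\nabla F(\theta,\xi)$ satisfies
$\Ltwo{\mathbf Y-\E\mathbf Y}\le T$.
\end{assumption}

Assumptions~\ref{as:base}--\ref{as:T} correspond to Assumptions 2, 1, 7, 3, 5 and 6 of
\cite{GPB}, together with the smooth parameterization used there. They are the
hypotheses on $l$ and $F$ of its convergence theorems.

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{as:base}--\ref{as:T},
$\Ltwo{J-G(\theta)}\le D/\sqrt{\min\{m_1,m_2\}}$, where
\[
D\triangleq\frac{T+S\sigma_0K_0}{b}+\frac{S\sigma_1(M+K_0)}{b^2},
\qquad K_0\triangleq M\Big(1+\frac{S\sigma_0}{b}\Big).
\]
\end{lemma}

\begin{proof}
Suppress $\theta$, and put $w=l'(-Z-h)$ and $w_j=l'(-Z_j-h)$. We have
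$\Ltwo{w-\E w}\le\Ltwo{w-l'(-\E Z-h)}\le S\sigma_0$, and therefore
$\norm G\le M\Ltwo w/\E w\le K_0$. By \eqref{eq:G}, the vector
\[
w(\V+G)=(w\V-\E[w\V])+(w-\E w)G
\]
is centered, and its $L_2$ norm is at most $T+S\sigma_0K_0$. Now use the identity
\[
G-J=\frac{\sum_j\hat w_j(\V_j+G)}{\sum_j\hat w_j}.
\]
Since $\hat w_j\ge b$ and $|\hat w_j-w_j|\le S|\hat t-h|$, it gives
\[
b\norm{J-G}\le\Big\lVert\frac1{m_2}\sum_jw_j(\V_j+G)\Big\rVert
+S|\hat t-h|\cdot\frac1{m_2}\sum_j\norm{\V_j+G}.
\]
The first term has $L_2$ norm at most $(T+S\sigma_0K_0)/\sqrt{m_2}$. The two factors
of the second term are independent, so by Lemma~\ref{lem:saa} its $L_2$ norm is at
most $S\sigma_1(M+K_0)/(b\sqrt{m_1})$.
\end{proof}

\begin{remark}\label{rem:D}
Replacing $T$ by $11\log(e^2(d+1))\,T$ turns $D$ into the constant $D_1$ with which
\cite[Lemma 18]{GPB} bounds the mean absolute error. Thus $D\le D_1$, although $D$
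controls the larger $L_2$ error.
\end{remark}

\subsection{SG algorithm for UBSR optimization}

Let $\Pi$ be the Euclidean projection onto $\Theta$. Starting from a possibly random
$\theta_0\in\Theta$, the algorithm UBSR-SG of \cite{GPB} sets
\[
\theta_k=\Pi(\theta_{k-1}-\alpha_kJ_k),
\]
where $J_k$ is the estimator \eqref{eq:J} at $\theta_{k-1}$, formed from fresh samples
with $m_1=m_2=k$. As in \cite{GPB}, we suppose that $h$ is $K$-smooth, that is,
$\nabla h$ exists and is $K$-Lipschitz on $\Theta$.

Under Assumptions~\ref{as:base}--\ref{as:T}, Theorem~\ref{thm:grad} applies with
$\C=\Theta$. It shows that $G-\nabla h$ is orthogonal to $\Theta-\Theta$ (and hence
zero if $\Theta$ has interior points). Adding such a vector to a point does not change
its projection. With $\zeta_k\triangleq J_k-G(\theta_{k-1})$, we therefore have
\begin{equation}\label{eq:sg}
\theta_k=\Pi\big(\theta_{k-1}-\alpha_k\nabla h(\theta_{k-1})-\alpha_k\zeta_k\big),
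\qquad \Ltwo{\zeta_k}\le D/\sqrt k.
\end{equation}
The bound is Lemma~\ref{lem:est}, applied conditionally on $\theta_{k-1}$. Put
$r_k\triangleq\Ltwo{\theta_k-\theta_*}$.

\subsubsection{The strongly convex case}

\begin{theorem}\label{thm:sc}
Suppose that Assumptions~\ref{as:base}--\ref{as:T} hold and that $h$ is $K$-smooth and
$\mu$-strongly convex on $\Theta$, with $0<\mu\le K$. Let $\alpha_k=c/k^a$ with
$c\ge\frac3{2\mu}$ and $\frac12<a\le1$, and put
$\Gamma\triangleq\exp(K^2\sum_{k\ge2}\alpha_k^2)$. Then for all $n\ge1$,
\begin{equation}\label{eq:rate}
\E\norm{\theta_n-\theta_*}^2\le2\Gamma\left(
\frac{e^{c^2K^2}\,\E\norm{\theta_0-\theta_*}^2}{(n+1)^3}+\frac{8c^2D^2}{n+1}\right).
\end{equation}
If $a=1$, then $2\Gamma\le e^{c^2K^2}$.
\end{theorem}

\begin{proof}
For $\theta\in\Theta$, strong convexity gives
$\ip{\nabla h(\theta)-\nabla h(\theta_*)}{\theta-\theta_*}\ge\mu\norm{\theta-\theta_*}^2$.
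Hence
\[
\norm{\theta-\theta_*-\alpha_k(\nabla h(\theta)-\nabla h(\theta_*))}^2
\le(1-2\mu\alpha_k+K^2\alpha_k^2)\norm{\theta-\theta_*}^2
\le p_k^2e^{-2\mu\alpha_k}\norm{\theta-\theta_*}^2,
\]
where $p_k=e^{K^2\alpha_k^2/2}$. The map $\Pi$ is non-expansive, and optimality gives
$\theta_*=\Pi(\theta_*-\alpha_k\nabla h(\theta_*))$. So \eqref{eq:sg} and the triangle
inequality in $L_2$ yield
\begin{equation}\label{eq:rec}
r_k\le p_ke^{-\mu\alpha_k}r_{k-1}+\alpha_kD/\sqrt k .
\end{equation}
Put $u_k=\sqrt{k+1}\,r_k$, $A=\sqrt8\,cD$ and $y_k=2\mu\alpha_k/3\ge1/k$. Then
\[
(1+y_k)\sqrt{1+1/k}\le(1+y_k)^{3/2}\le e^{\mu\alpha_k},\qquad
(1+y_k)\alpha_k=y_k\Big(\frac3{2\mu}+\alpha_k\Big)\le2cy_k.
\]
Multiplying \eqref{eq:rec} by $(1+y_k)\sqrt{k+1}$ thus gives
\begin{equation}\label{eq:avg}
(1+y_k)u_k\le p_ku_{k-1}+y_kA.
\end{equation}
We claim that, with $P_1=1$ and $P_k=p_2\cdots p_k\ge1$,
\[
u_k\le P_k\Big(\frac{p_1r_0}{k+1}+A\Big)\qquad(k\ge1).
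\]
For $k=1$ this follows from \eqref{eq:avg} and $y_1\ge1$. If it holds for $k-1$, then
\eqref{eq:avg} gives $u_k\le P_k\big(\frac{p_1r_0}{k(1+y_k)}+A\big)$, and
$k(1+y_k)\ge k+1$. This proves the claim. Square it at $k=n$, divide by $n+1$ and use
$P_n^2\le\Gamma$ to obtain \eqref{eq:rate}.

If $a=1$, then $\sum_{k\ge2}k^{-2}<2/3$ and $cK\ge3/2$, so
$e^{c^2K^2}/\Gamma\ge e^{3/4}>2$.
\end{proof}

\begin{remark}
The statement of \cite[Theorem 21]{GPB} leaves $a$ unspecified, and its constants are
those of $a=1$. In that case \eqref{eq:rate} gives
\[
\E\norm{\theta_n-\theta_*}^2\le
\frac{e^{2c^2K^2}\,\E\norm{\theta_0-\theta_*}^2}{(n+1)^3}
+\frac{8e^{c^2K^2}c^2D^2}{n+1}.
\]
The coefficient of $1/(n+1)$ in \cite{GPB} is $8^{\mu c}(1+cK)e^{c^2K^2}c^2D_1^2$,
which is larger by Remark~\ref{rem:D}, and the bound there has two more terms of order
$n^{-2}$. Our bound therefore implies that one, except for the factor $e^{2c^2K^2}$ in
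the $n^{-3}$ term. Example~\ref{ex:rate} shows that some factor is necessary. The proof
in \cite{GPB} drops $\exp(K^2\sum_k\alpha_k^2)$ when it unrolls the MSE recursion.
For $a<1$, that proof reaches only the order $n^{-(2a-1)}$. It also assumes
$\nabla h(\theta_*)=0$, which we do not need.
\end{remark}

\subsubsection{The convex and non-convex cases}

The two main results are now proved. We add the remaining regimes of \cite{GPB},
which also follow from \eqref{eq:sg}. Define the projected gradient
$\mathcal G_k\triangleq
\big(\theta_{k-1}-\Pi(\theta_{k-1}-\alpha_k\nabla h(\theta_{k-1}))\big)/\alpha_k$.
It equals $\nabla h(\theta_{k-1})$ whenever the exact gradient step stays in $\Theta$.

\begin{theorem}\label{thm:other}
Suppose that Assumptions~\ref{as:base}--\ref{as:T} hold and that $h$ is $K$-smooth.
Let $\alpha_k=1/(K\sqrt k)$ and $n\ge1$.
\begin{itemize}
\item[(i)] If $h$ is convex on $\Theta$, then
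$\bar\theta_n=\frac1n\sum_{k=1}^n\theta_k$ satisfies
\[
\E[h(\bar\theta_n)-h(\theta_*)]\le\frac{Kr_0^2+2D^2(1+\log n)^2/K}{\sqrt n}.
\]
\item[(ii)] Without convexity,
\[
\frac1n\sum_{k=1}^n\E\norm{\mathcal G_k}^2\le
\frac{8K\,\E[h(\theta_0)-h(\theta_*)]+30D^2}{\sqrt n}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $\Delta_k=\theta_k-\theta_{k-1}$. Since $K\le1/\alpha_k$, smoothness gives
$h(\theta_k)\le h(\theta_{k-1})+\ip{\nabla h(\theta_{k-1})}{\Delta_k}
+\norm{\Delta_k}^2/(2\alpha_k)$. For $\theta\in\Theta$, the projection in
\eqref{eq:sg} satisfies
$\ip{\Delta_k/\alpha_k+\nabla h(\theta_{k-1})+\zeta_k}{\theta-\theta_k}\ge0$.
Adding the two, we get
\begin{equation}\label{eq:three}
\begin{split}
h(\theta_k)\le{}& h(\theta_{k-1})+\ip{\nabla h(\theta_{k-1})}{\theta-\theta_{k-1}}\\
&+\frac{\norm{\theta_{k-1}-\theta}^2-\norm{\theta_k-\theta}^2}{2\alpha_k}
+\norm{\zeta_k}\norm{\theta_k-\theta}.
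\end{split}
\end{equation}

(i) Take $\theta=\theta_*$ and put $\delta_k=\E[h(\theta_k)-h(\theta_*)]\ge0$. By
convexity and the Cauchy--Schwarz inequality,
$2\alpha_k\delta_k\le r_{k-1}^2-r_k^2+2Dr_k/(Kk)$. With $R=\max_{1\le k\le n}r_k$ and
$\eta=D(1+\log n)/K$, summation gives, for $j\le n$,
\[
r_j^2+2\sum_{k=1}^j\alpha_k\delta_k\le r_0^2+2\eta R\le r_0^2+2\eta^2+R^2/2.
\]
Choosing $j$ with $r_j=R$ shows that $R^2/2\le r_0^2+2\eta^2$. Then $j=n$ gives
$\sum_{k\le n}\alpha_k\delta_k\le r_0^2+2\eta^2$. Conclude by
$\alpha_k\ge1/(K\sqrt n)$ and Jensen's inequality.

(ii) Take $\theta=\theta_{k-1}$ in \eqref{eq:three} and use
$\norm{\zeta_k}\norm{\Delta_k}\le\norm{\Delta_k}^2/(4\alpha_k)+\alpha_k\norm{\zeta_k}^2$.
This gives
$\norm{\Delta_k}^2/(4\alpha_k)\le h(\theta_{k-1})-h(\theta_k)+\alpha_k\norm{\zeta_k}^2$.
As $\Pi$ is non-expansive,
$\norm{\mathcal G_k}\le\norm{\Delta_k}/\alpha_k+\norm{\zeta_k}$, so
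\[
\alpha_k\norm{\mathcal G_k}^2\le8\big(h(\theta_{k-1})-h(\theta_k)\big)
+10\alpha_k\norm{\zeta_k}^2.
\]
Take expectations and sum, using $\sum_kk^{-3/2}\le3$ and $\alpha_k\ge1/(K\sqrt n)$.
\end{proof}

\begin{remark}
Part (i) has the same order in $n$ as \cite[Theorem 22]{GPB}, with a different
constant. Part (ii) replaces \cite[Theorem 23]{GPB}, which is stated for $\nabla h$
itself and fails in that form (Example~\ref{ex:nc}).
\end{remark}

\section{Conclusions}\label{sec:conc}

We derived the UBSR gradient formula and the $\mathcal O(1/n)$ rate of UBSR-SG from a
change of sign, a centering identity and one scalar recursion. The bounds have no
explicit dependence on the dimension, and they allow minimizers on the boundary.
As in \cite{GPB}, the rates require $l'$ to be Lipschitz and bounded away from zero.
An equally short analysis of the exponential loss, which has neither property, would
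be of interest.

\appendix
\section{Counterexamples to the printed statements}\label{app}

These examples justify our corrections and are not used in the proofs. In all of them
$B=\R$ and $\lambda=0$. Unless stated otherwise $l(x)=x$, so that
$h(\theta)=-\E F(\theta,\xi)$.

\begin{example}[Gradient theorem]\label{ex:grad}
Let $\xi$ be exponential with mean $1$, and let
$F(\theta,\xi)=\theta^2e^{(1-\theta^2)\xi}$. This is smooth in $\theta$ and integrable
for each $\theta$, so the hypotheses of \cite[Theorem 14]{GPB} hold. But $h(0)=0$, while
$h(\theta)=-\theta^2\int_0^\infty e^{-\theta^2x}dx=-1$ for $\theta\ne0$. Thus $h$ is
not even continuous. The same hypotheses also hold for $l(x)=x^3$ and
$F(\theta,\xi)=\theta$, where \eqref{eq:G} reads $0/0$.
\end{example}

\begin{example}[Strongly convex rate]\label{ex:rate}
Let $F(\theta,\xi)=-\theta^2/2$ and $\Theta=[-1,1]$, so that $\mu=K=1$ and
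$\theta_*=0$. With $c=3/2$ and $\theta_0=1$ we get $\theta_1=-1/2$, so the MSE at $n=1$
is $1/4$. The assumptions of \cite[Theorem 21]{GPB} hold with $b=1/2$,
$M=\sigma_0=\sigma_1=1$ and any $S,T>0$. As $S,T\to0$, the constants $D_1,D_2$ of that
theorem tend to $0$, and its bound at $n=1$ tends to $|\theta_0|^2/2^3=1/8$.
\end{example}

\begin{example}[Non-convex rate]\label{ex:nc}
Let $F(\theta,\xi)=\cos\theta$ and $\Theta=[-1,4]$. Then $h=-\cos$ has the minimizer
$\theta_*=0$, and $h'(0)=0$. Since $h'(4)=\sin4<0$, the iterates started at
$\theta_0=4$ never move. Hence $|h'(\theta_k)|^2=\sin^24>0$ for all $k$, whereas the
bound of \cite[Theorem 23]{GPB} tends to $0$.
\end{example}

\end{document}
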